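# A short proof of the posted price theorem for robust double auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Yoon's (2021) theorem on deterministic, non-wasteful double auction mechanisms that are dominant strategy incentive compatible, ex-post individually rational and ex-post budget balancing. The theorem assumes a common price on each side of the market, a zero payoff for the worst type and non-bossiness, and it is stated under the standing convention that indifferent players do not trade. It concludes that the price depends only on the set of traders. Our proof rests on one observation: a player's outcome is unchanged if she reports, in place of her valuation, the number of units that she ends up holding. No envelope formula or critical value is needed. We also show that the theorem is false if the convention is dropped, and that it can then fail only through trades at a zero price.

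**Keywords:** double auction, posted price, non-bossiness, dominant strategy, budget balance

**JEL Classification:** C72; D47; D82

## 1 Introduction

A double auction collects reports from sellers and buyers and decides who trades and at what price. It is called *robust* if truthful reporting is a dominant strategy, no participant ever loses, and both money and goods always balance. With one seller and one buyer, these requirements lead to a price posted in advance (Hagerty and Rogerson, 1987). Yoon (2021) extends this conclusion to deterministic mechanisms for any numbers of sellers and buyers. He assumes a common price, a zero payoff for the worst type and non-bossiness, and he adopts throughout the convention that indifferent players do not trade. His theorem says that each set of traders then has its own constant price.

In this paper, we prove that theorem, under the same hypotheses, from a single pair of incentive constraints. Each player finally holds zero units or one unit, and zero and one are also possible valuations. The vector of final holdings is therefore itself a valuation profile. We show that the price at any profile equals the price at this vector. Since the vector is determined by the set of traders, the theorem follows.

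Section 2 contains the whole proof. We first show that a player who reports her final holding keeps her own outcome. This fact is used twice. For a non-trader, the final holding is her worst type, so she neither pays nor receives money. Applied to all players in turn, together with non-bossiness, it identifies the price. Section 3 shows by a three-player example that the tie-breaking convention cannot be removed, and records what remains true without it. Section 4 concludes.

Yoon's proof starts from the envelope formula for payoffs, expresses transfers as critical values, and then examines changes in one player's report. We dispense with the first two steps. We also supply a step that is left implicit there: two profiles with the same set of traders must be linked by one-player changes that preserve the price. The example in Section 3 shows that such a link is not automatic.

The principle that incentive compatibility and non-bossiness severely restrict transfers is not new. Schummer (2000) and Svensson and Larsson (2002) establish it for the assignment of indivisible objects with money. The closest general result is that of Paes Leme *et al.* (2023), who show that payments are a function of the allocation in sufficiently rich environments. These authors use the standard non-bossiness of Satterthwaite and Sonnenschein (1981), which is stronger than Yoon's, and in their main model the players report how to break their own ties. Our Proposition 2 is a counterpart of their result.

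Two devices below are borrowed. Comparing two incentive constraints to obtain monotonicity is as in Myerson (1981), and changing reports one player at a time under non-bossiness is as in Svensson (1999). Our contribution is to use the holdings as the reports. This gives an explicit common profile and lets one lemma do the work of both parts of the proof. No result from these papers is assumed.

## 2 The characterization

Let $\mathcal S$ and $\mathcal B$ be finite, disjoint sets of sellers and buyers. A seller has one indivisible unit, and a buyer demands at most one. Player $k$ has a valuation $v_k\in[0,1]$, and $V=[0,1]^{\mathcal S\cup\mathcal B}$ is the set of valuation profiles. Write $e_k$ for her *endowment*: $e_k=1$ for a seller and $e_k=0$ for a buyer.

A deterministic mechanism specifies, for each $v\in V$ and each player $k$, a final *holding* $h_k(v)\in\{0,1\}$ and a *transfer* $t_k(v)\in\mathbb R$ that she receives. Her payoff is
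$$u_k(v)=\big(h_k(v)-e_k\big)v_k+t_k(v).$$
The set of traders is $T(v)=\{k \mid h_k(v)\ne e_k\}$. This is Yoon's model: in his notation, $(h_i,t_i)=(1-p_i,\,x_i)$ for a seller $i$ and $(h_j,t_j)=(q_j,\,-y_j)$ for a buyer $j$.

The mechanism is *robust* if, for all $v$, $k$ and $v_k'$,
$$u_k(v)\ge\big(h_k(v_k',v_{-k})-e_k\big)v_k+t_k(v_k',v_{-k}),\tag{IC}$$
$$u_k(v)\ge0,\tag{IR}$$
$$\sum_l t_l(v)=0,\tag{BB}$$
$$\sum_l h_l(v)=\sum_l e_l.\tag{NW}$$
These are dominant strategy incentive compatibility, ex-post individual rationality, ex-post budget balance and non-wastefulness. The last says that as many sellers trade as buyers.

The remaining hypotheses are Yoon's Assumptions 1–3 and the standing convention in his footnote 7.

**Assumption 1.** (Common price) At each profile, all trading sellers receive the same amount, and all trading buyers pay the same amount.

**Assumption 2.** (Zero payoff for the worst type) $u_k(e_k,v_{-k})=0$ for all $k$ and $v_{-k}$.

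The worst type is $1$ for a seller and $0$ for a buyer, so it coincides with the endowment.

**Assumption 3.** (Non-bossiness) If $v$ and $v'$ differ only in coordinate $k$, and $h_k(v')=h_k(v)$ and $t_k(v')=t_k(v)$, then $t(v')=t(v)$.

**Convention.** A player who is indifferent between trade and no trade does not trade. That is, $u_k(v)\neq0$ for every $k\in T(v)$.

We begin with the only step that uses incentive compatibility.

**Lemma 1.** *Suppose that (IC) holds. Fix $v$ and $k$, and let $v'$ be obtained from $v$ by replacing $v_k$ with $v_k'=h_k(v)$. Then $h_k(v')=h_k(v)$ and $t_k(v')=t_k(v)$.*

Proof: We may assume that $v_k'\ne v_k$. Put $\Delta h=h_k(v')-h_k(v)$ and $\Delta t=t_k(v')-t_k(v)$. Neither of the types $v_k$ and $v_k'$ gains by imitating the other, so
$$v_k\,\Delta h+\Delta t\ \le\ 0\ \le\ v_k'\,\Delta h+\Delta t.\tag{1}$$
Hence $(v_k'-v_k)\,\Delta h\ge0$. If $h_k(v)=1$, then $v_k'>v_k$ and $\Delta h\le0$. If $h_k(v)=0$, then $v_k'<v_k$ and $\Delta h\ge0$. In either case $\Delta h=0$, and (1) then gives $\Delta t=0$. *Q.E.D.*

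**Proposition 1.** *Consider a deterministic robust mechanism that satisfies Assumptions 1 and 2. At each $v$ there is a price $\pi(v)$ that every trading seller receives and every trading buyer pays. All other transfers are zero.*

Proof: If $k$ does not trade, then $h_k(v)=e_k$. By Lemma 1, she does not trade at $(e_k,v_{-k})$ either, and her transfer there is still $t_k(v)$. Thus $t_k(v)=u_k(e_k,v_{-k})=0$ by Assumption 2.

If there is trade, the trading sellers and the trading buyers are equally many by (NW). The sellers' common receipt therefore equals the buyers' common payment by (BB). *Q.E.D.*

Set $\pi(v)=0$ when nobody trades. We now regard the holdings vector $h(v)$ as an element of $V$.

**Proposition 2.** *Consider a deterministic robust mechanism that satisfies Assumptions 1, 2 and 3. If $\pi(v)\ne0$, then $\pi(v)=\pi(h(v))$.*

Proof: Call a profile $w$ *good* if $t(w)=t(v)$. Since $\pi(v)\neq0$, we have $t(v)\ne0$. By Proposition 1, the price at a good profile is therefore nonzero, and the traders are exactly the players with nonzero transfers. Hence every good $w$ has $h(w)=h(v)$ and $\pi(w)=\pi(v)$.

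If $w$ is good, Lemma 1 and Assumption 3 show that it stays good when $w_k$ is replaced with $h_k(w)=h_k(v)$. Start at $v$ and make this replacement for each player in turn. We arrive at $h(v)$, which is therefore good. *Q.E.D.*

**Definition.** A mechanism is a *generalized posted price mechanism* if every set $T$ with equally many sellers and buyers has a constant $\pi_T$ with the following property. Whenever $T(v)=T$, each seller in $T$ receives $\pi_T$, each buyer in $T$ pays $\pi_T$, and all other transfers are zero.

**Theorem.** (Yoon, 2021) *Under the Convention, every deterministic robust double auction mechanism that satisfies Assumptions 1, 2 and 3 is a generalized posted price mechanism.*

Proof: Let $h^T\in V$ be the vector of holdings when exactly the members of $T$ trade, and put $\pi_T=\pi(h^T)$. Suppose that $T(v)=T$, so that $h(v)=h^T$. If $T$ is empty, all transfers are zero by Proposition 1. Otherwise some seller $i$ trades, and her payoff $\pi(v)-v_i$ is positive by (IR) and the Convention. Thus $\pi(v)>0$, and Proposition 2 gives $\pi(v)=\pi_T$. Proposition 1 now gives the required transfers. *Q.E.D.*

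*Remark:* The proof introduces no reports other than $0$ and $1$. It therefore applies unchanged when each player's valuations range over any subset of $[0,1]$ that contains both endpoints. This includes finite grids, on which the envelope formula is not available.

## 3 Trade at a zero price

Is the Convention needed? We used it only to exclude trade at a zero price. At such a price the transfers do not reveal who trades, and Assumption 3 constrains only the transfers. The next example shows that the conclusion can then fail.

**Example 1.** There are two sellers with valuations $s_1,s_2$ and one buyer with valuation $b$. Consider the following mechanism.

(a) If $s_2>0$, seller 1 sells to the buyer at the price $1/2$ when $s_1<1/2<b$. Otherwise there is no trade and no transfer.

(b) If $s_2=0$, the buyer receives a unit and all transfers are zero. The unit comes from seller 1 when $s_1=b=0$, and from seller 2 otherwise.

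Conditions (BB) and (NW) and Assumption 1 are immediate. We verify the others.

For (IC) and (IR), note that seller 1 and the buyer cannot influence which case applies. In case (a) they face a posted price. In case (b) the buyer gets a free unit whatever she reports. Seller 1 in case (b), and seller 2 in both cases, are never paid and give up a unit only after reporting zero. Truthful reporting gives them a zero payoff, and no report gives more.

Assumption 2 holds because a seller with valuation one neither trades nor is paid, and a buyer with valuation zero never pays.

For Assumption 3, seller 2's transfer is always zero, so the transfer of either seller 1 or the buyer determines all transfers. It remains to consider a change in seller 2's report. If $s_1=b=0$, all transfers are zero whatever he reports. Otherwise he trades exactly when he reports zero, and all positive reports lead to the same outcome. In neither situation can he change a transfer while keeping his holding.

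Nevertheless, seller 1 and the buyer are the traders both at $(s_1,s_2,b)=(0,0,0)$ and at $(0,1,1)$. The price is $0$ at the first profile and $1/2$ at the second. Hence this is not a generalized posted price mechanism.

Trade at a zero price is the only obstruction. It also causes no difficulty under *standard non-bossiness*, which strengthens the conclusion of Assumption 3 to $t(v')=t(v)$ and $h(v')=h(v)$.

**Proposition 3.** *Consider a deterministic robust mechanism that satisfies Assumptions 1, 2 and 3, but not necessarily the Convention. Let $\pi_T=\pi(h^T)$.*

*(i) At every profile $v$ with trade, either $\pi(v)=\pi_{T(v)}$, or the price is zero and every trading seller has valuation zero.*

*(ii) If the mechanism satisfies standard non-bossiness, it is a generalized posted price mechanism.*

Proof: (i) If $\pi(v)\ne0$, apply Proposition 2, which does not use the Convention. If $\pi(v)=0$, a trading seller $i$ has payoff $-v_i$, so $v_i=0$ by (IR).

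(ii) Starting from any $v$, replace $v_k$ with $h_k(v)$ for each player in turn. By Lemma 1 and standard non-bossiness, each replacement preserves both $h$ and $t$. Hence $\pi(v)=\pi(h(v))=\pi_{T(v)}$, and Proposition 1 completes the proof. *Q.E.D.*

## 4 Conclusion

Under Yoon's three assumptions and his tie-breaking convention, the price that a deterministic robust double auction charges to a set of traders can be read at one profile. At that profile, the players who end up with a unit report one and all others report zero. Without the convention, the same formula holds for every trade at a nonzero price, but a set of traders may also trade at price zero. The argument relies on holdings being zero or one, and we make no claim about probabilistic allocation rules.
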